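# Randomized Distributed Control of Lossy Microgrids: Almost Sure Power Sharing Whenever a Strictly Secure Path Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Zhang showed that a consensus controller achieves active and reactive power sharing and frequency regulation in a lossy microgrid under voltage constraints. Their theorem requires a matrix inequality and applies to an unspecified set of initial states. Using a different, randomized controller, we remove the inequality and identify the set. The network model is quasi-static, with an arbitrary admittance matrix and smooth static loads. We assume a known bound on the sensitivity of the load voltages, exact measurements, synchronized max-consensus rounds, and that each limit is monitored by some inverter. From any strictly secure state, the controller respects all bus voltage and branch angle limits at all times. It converges to power sharing at nominal frequency, with probability one, whenever a strictly secure path to a sharing state exists. From other states, no controller can do so while staying a positive distance from the limits. Convergence is almost surely exponential under a rank condition that is strictly weaker than the matrix inequality. It is also exponential in mean if, in addition, the limits are nondegenerate.

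**Keywords:** Microgrid Control, Power Sharing, Frequency Regulation, Voltage Constraints, Randomized Control

## 1 Introduction

In an island microgrid, voltage source inverters set the frequency and the voltage profile. They are expected to divide the active and reactive demand in proportion to their nominal powers and to restore the nominal frequency. Meanwhile, all bus voltages and branch angles must stay within their limits. These goals are hard to guarantee together, because the lines have unequal R/X ratios and the loads are unknown.

Most nonlinear results restrict the network. Active power sharing is analyzed in [2] for lossless lines and fixed voltage magnitudes, and reactive power sharing in [3] for inductive lines. The storage functions of [4] give local convergence for lossless or homogeneous lines. Oscillator-based control converges almost globally when the R/X ratio is uniform and the set points solve the power flow equations [5]. Its extension to nonuniform networks needs parametric conditions and leads to a drooped steady state [6]. Inverter voltage limits are enforced in [7], where stability rests on time-scale separation. More recently, [8] constructs an invariant set for a sampled-data controller on a lossless small-angle model, and [9] studies a projected gradient law through its steady states and simulations.

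The closest result is that of Chang and Zhang [1, Theorem 1], which allows meshed lossy networks with load buses. If the gains of a linear consensus law satisfy a matrix inequality throughout the secure region, then the microgrid converges exponentially and securely from some nonempty set. Two questions remain. The inequality may be infeasible, and the set is not identified.

We address both questions with a controller whose only network parameter is the load sensitivity bound that [1] also uses. Under Assumptions 1 and 2 below, Theorem 1 gives the following.

- Every trajectory that starts strictly secure remains so.
- Almost sure convergence needs no stability hypothesis. It holds on the whole set $\mathcal R$ of states joined to a sharing state by a strictly secure path. This set is maximal in the sense of Proposition 1.
- If the sharing equations have full rank at their secure solutions, convergence is almost surely exponential, with an asymptotic rate that is inverse polynomial in the number of inverters and the conditioning. If the limits are also nondegenerate, an exponential bound in mean covers the whole transient.

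The rank condition follows from the inequality of [1]. It also holds for almost all nominal powers, provided the inverter active powers, and likewise the reactive powers, never vanish all at once. We know of no earlier controller that is proved to converge on all of $\mathcal R$ for general lossy networks.

These gains have a cost. Unlike the law of [1], our controller is sampled and randomized, runs max-consensus twice per cycle, and measures the distance to the limits. We show that no constant gain in [1] covers $\mathcal R$ in general, and that inverter terminal measurements alone cannot suffice. A variant that uses only power measurements retains local exponential convergence under the rank condition.

Several ideas come from elsewhere. The acceptance test is a Metropolis–Hastings rule [10]. Noise that vanishes at a known optimal value is used by Benaïm and Miclo [11] and by Engquist, Ren and Yang [12]. In particular, [11] proves almost sure exponential convergence of a gradient diffusion whose invariant density is not integrable at the minima of a Morse function. Steps limited by the distance to the constraints are standard in safe zeroth-order optimization [13], which has been applied to power flow [14]. Optimization over a safely reachable set appears in [15]. Our proofs use kernel overlap as in [16] and an energy criterion for transience in the spirit of [17]. The new work lies in handling hard constraints and nonisolated, possibly degenerate solutions, without gradients or stored samples.

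Section 2 states the problem. Section 3 presents the controller and the main theorem. Section 4 treats contingencies, Section 5 gives two examples, and Section 6 concludes.

**Notation.** The maximum norm is $\|\cdot\|$, the imaginary unit is $\mathrm j$, and $1_A$ is the indicator of a set $A$. The pseudoinverse of $J$ is $J^+$. The letter $C$ denotes finite constants that may change from line to line.

## 2 Problem Formulation

The microgrid is a connected graph with $n_I\ge2$ inverter buses and any number of load buses. Put $N=2n_I$. In a frame rotating at the nominal frequency, bus $i$ has state $x_i=(\theta_i,E_i)$ and voltage $V_i=E_ie^{\mathrm j\theta_i}$. We write $x=(x_I,x_L)$ for the inverter and load parts. Angles are real numbers, and two states are identified if they differ by a common shift of all angles by a multiple of $2\pi$. For an arbitrary complex admittance matrix $Y$, the injections are

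$$P_i+\mathrm jQ_i=V_i\,\overline{(YV)_i}.$$

Each load draws a complex power that is a fixed $C^\infty$ function of its voltage magnitude. This includes constant impedance, current and power loads. We write the power balance at the load buses as $F(x)=0$, with partial Jacobians $F_I$ and $F_L$. As in [1], inverter $i$ assigns $\dot x_i$. The load state follows continuously along $F=0$.

**Definition 1 (Sharing Error).** Given nonzero nominal powers, let $S_i=(P_i/P_i^*,\,Q_i/Q_i^*)$. The sharing error is $\Phi(x)=\max\|S_i-S_k\|$, taken over pairs of inverters.

**Definition 2 (Security Margin).** Let $0<\underline E_i<\bar E_i$ and $0<\gamma<\pi/2$. The *slacks* are $E_i-\underline E_i$ and $\bar E_i-E_i$ for each bus, and $\frac12(\gamma\pm(\theta_i-\theta_k))$ for each line. The margin $m(x)$ is the smallest slack.

The margin is 1-Lipschitz, and $m\le\gamma/2<1$. The sets of secure, strictly secure and desired operating states are

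$$\mathcal M=\{F=0,\ m\ge0\},\qquad \mathcal M^\circ=\{F=0,\ m>0\},\qquad \mathcal X_e=\{x\in\mathcal M:\Phi=0\}.$$

The set $\mathcal M$ is compact. The goal is to stay in $\mathcal M$, approach $\mathcal X_e$, and have $\dot x\to0$. The last requirement includes frequency regulation at every bus.

**Assumption 1.** A constant $\kappa\ge1$ is known such that, at every $x\in\mathcal M$, the equation $F_Iv_I+F_Lv_L=0$ implies $\|v_L\|\le\kappa\|v_I\|$.

This is Assumption 1 of [1], stated for all admissible velocities and in the maximum norm. It makes $F_L$ invertible on $\mathcal M$. Hence $\mathcal M$ lies in the smooth manifold $\widetilde{\mathcal M}=\{F=0,\ \det F_L\ne0\}$, on which $x_I$ is a local coordinate. Derivatives, lengths and the volume $dx$ on $\widetilde{\mathcal M}$ refer to this coordinate. By compactness, $\mathcal M$ has finite volume.

**Assumption 2.** The inverters share a schedule of phases of length $\tau$. Within one phase, data from any inverter can be relayed to all others. Inverter $i$ measures $S_i$, and each slack is reported to at least one inverter. Measurements are exact.

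By repeatedly forwarding the largest value they have seen, the inverters can therefore compute any maximum or minimum of their data in one phase.

## 3 A Randomized Distributed Control Framework

We first determine where the problem can be solved, and then design and analyze a controller. Assumptions 1 and 2 hold throughout this section.

### 3.1 Existence of Secure Paths

The first lemma shows that short moves are safe. It is proved in the Appendix.

**Lemma 1.** *Let $x\in\mathcal M^\circ$ and $\|d\|<m(x)/\kappa$. Moving the inverter state linearly from $x_I$ to $x_I+d$ keeps the microgrid in $\mathcal M^\circ$. The end point, denoted $x\oplus d$, satisfies $\|x\oplus d-x\|\le\kappa\|d\|$. The map $d\mapsto x\oplus d$ is a smooth chart, and $(x\oplus d')\oplus(d-d')=x\oplus d$ whenever both sides are defined.*

For $\rho<m(x)/\kappa$, we call $B(x,\rho)=\{x\oplus d:\|d\|\le\rho\}$ a cube.

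**Definition 3.** The set $\mathcal R$ is the union of the path components of $\mathcal M^\circ$ that meet $\mathcal X_e$.

Thus $\mathcal R$ is nonempty exactly when a strictly secure sharing state exists. If, in addition, $\mathcal M^\circ$ is connected, then $\mathcal R=\mathcal M^\circ$. Without load buses, $\mathcal M^\circ$ is convex and hence connected.

**Proposition 1.** *If a continuous trajectory in $\mathcal M$ satisfies $\inf_t m(x(t))>0$ and $\Phi(x(t))\to0$, then $x(0)\in\mathcal R$.*

**Proof.** By compactness, the trajectory accumulates at a point of $\mathcal X_e\cap\mathcal M^\circ$. It therefore enters a cube around that point, and cubes are path connected. □

This applies to any controller, including a centralized one that knows the loads.

### 3.2 Controller Design

Define the ratio of error to margin, and a step radius:

$$W=\frac{\Phi}{m},\qquad r=\frac{\min\{\Phi,m\}}{2\kappa}.$$

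The controller repeats a cycle of four phases. Let $x$ be the state at the start of a cycle.

1. **Agree.** Each inverter holds its state and draws independent uniform variables $\xi_i\in[-1,1]^2$ and $s_i,\eta_i\in[0,1]$. Max-consensus yields $\Phi(x)$, $m(x)$, $\|\xi\|$, $s=\min_i s_i$ and $\eta=\max_i\eta_i$. If $\Phi(x)=0$, the rest of the cycle is idle.
2. **Try.** Each inverter applies
$$\dot x_i=s\,r(x)\,\xi_i/\tau. \tag{1}$$
The microgrid arrives at $y=x\oplus s\,r(x)\xi$.
3. **Measure.** The inverters hold their states and compute $\Phi(y)$ and $m(y)$.
4. **Keep or undo.** The inverters stay at $y$ if
$$r(y)>\|\xi\|\,r(x)\quad\text{and}\quad \eta\le\big(W(x)/W(y)\big)^6. \tag{2}$$
Otherwise they apply (1) with the opposite sign and return to $x$.

A message carries at most eight scalars, and nothing is remembered between cycles.

Let $X_k=x(4k\tau)$. By Lemma 1, throughout cycle $k$,

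$$\|x(t)-X_k\|\le\tfrac12\min\{\Phi,m\}(X_k),\qquad \|\dot x(t)\|\le\tfrac1{2\tau}\min\{\Phi,m\}(X_k). \tag{3}$$

### 3.3 Analysis of System (1)–(2)

Stack the $S_i$ into $S\in\mathbb R^N$. Let the columns of $T$ be an orthonormal basis of the orthogonal complement of $\{S:S_1=\dots=S_{n_I}\}$, and put $z(x)=T^\top S(x)$. We give $\mathbb R^{N-2}$ the norm in which $z(x)$ has length $\Phi(x)$, and we use the induced operator norms. Let $J$ be the derivative of $z$ on $\widetilde{\mathcal M}$, and set

$$\ell=\max\{\kappa,\ \max_{\mathcal M}\|J\|\}.$$

Both $\Phi$ and $m$ are $\ell$-Lipschitz in every chart of Lemma 1.

Two conditions will be used for rates only.

- **(R1)** $J$ has full row rank at every point of $\mathcal X_e$. In this case we define $\sigma$ by $1/\sigma=\max_{\mathcal X_e}\|J^+\|$. Since $JJ^+=I$, we have $\sigma\le\ell$.
- **(R2)** At every $x\in\mathcal M$ with $m(x)=0$, some direction tangent to $\widetilde{\mathcal M}$ gives all vanishing slacks a positive derivative.

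Condition (R2) is the Mangasarian–Fromovitz constraint qualification.

The sequence $X_k$ is a Markov chain on $\Omega=\mathcal M^\circ\setminus\mathcal X_e$. Denote its kernel by $\mathcal K$. The analysis rests on the measure

$$\pi(dx)=p(x)\,dx,\qquad p=W^{-3N}r^N.$$

This measure is infinite near strictly secure sharing states. On the other hand, $r\le W$ gives

$$\pi\{W\ge w\}\le C\,w^{-2N}\qquad(w>0). \tag{4}$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\pi$ for the inner product and norm of $L^2(\pi)$.

**Lemma 2.** *The kernel $\mathcal K$ is reversible with respect to $\pi$.*

**Proof.** We have $\mathbb P(\eta\le t)=t^{n_I}$ on $[0,1]$, and $6n_I=3N$. Given $s$, an accepted move from $x$ to $y=x\oplus d$ therefore has density

$$q_s(x,y)=\frac{\min\{1,(W(x)/W(y))^{3N}\}}{(2s\,r(x))^N}\quad\text{on }\ \|d\|<s\min\{r(x),r(y)\}.$$

On this set, $p(x)q_s(x,y)=(2s)^{-N}\min\{W(x)^{-3N},W(y)^{-3N}\}$. The set and this expression are invariant under the involution $(x,d)\mapsto(x\oplus d,-d)$. The involution preserves volume, since in coordinates it is $(x_I,d)\mapsto(x_I+d,-d)$. Rejections contribute only to the diagonal. Averaging over $s$ completes the proof. □

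Hence $\mathcal K$ is a self-adjoint contraction of $L^2(\pi)$, with Dirichlet form $\mathcal D(f)=\langle f,(I-\mathcal K)f\rangle$. Set

$$\delta=\frac1{30N},\qquad s_0=\frac{2\delta\kappa}{\ell},\qquad a=\frac{\kappa}{240\,\ell},\qquad h=\frac{\delta s_0r}{2}=\frac{\delta^2\min\{\Phi,m\}}{2\ell}.$$

Define the local oscillation $\Gamma f\ge0$ by

$$\Gamma f(x)^2=\frac1a\int(f(y)-f(x))^2\,\mathcal K(x,dy),\qquad\text{so that}\qquad \|\Gamma f\|_\pi^2=\frac2a\,\mathcal D(f).$$

Call a cycle *good* if $s\in[s_0/2,s_0]$ and the trial is accepted.

**Lemma 3.** *From any $x\in\Omega$, a cycle is good with probability at least $a$. Moreover, for every measurable $f$,*

$$|f(x')-f(x'')|\le\Gamma f(x')+\Gamma f(x'')\qquad\text{for all }x',x''\in B(x,h(x)). \tag{5}$$

**Proof.** Fix $s\in[s_0/2,s_0]$ and put $\rho=s\,r(x)$. Since $\ell\rho\le\delta\min\{\Phi,m\}(x)$, the functions $\Phi$, $m$ and $r$ stay within factors $1\pm\delta$ of their values at $x$ on $B(x,\rho)$.

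Let $x'\in B(x,h(x))\subset B(x,\delta\rho)$, and let $y$ be an interior point of the cube $B^s=B(x,(1-2\delta)\rho)$. The displacement from $x'$ to $y$ is smaller than $(1-\delta)\rho\le s\min\{r(x'),r(y)\}$. Therefore

$$q_s(x',y)\operatorname{vol}(B^s)\ge\Big(\frac{1-2\delta}{1+\delta}\Big)^{N}\Big(\frac{1-\delta}{1+\delta}\Big)^{6N}\ge1-15N\delta=\frac12 .$$

The density $n_I(1-s)^{n_I-1}$ of $s$ is at least $N/4$ on $[0,s_0]$. Integrate over $s\in[s_0/2,s_0]$. The law of the good moves from $x'$ then dominates a measure $\nu_x$ that does not depend on $x'$ and has mass $Ns_0/16=a$. This proves the first claim. The triangle inequality in $L^2(\nu_x/a)$ gives (5). □

The next three lemmas bound $f$ by $\Gamma f$ in different regions: near any point of $\mathcal R\cap\Omega$, near $\mathcal X_e$, and near the limits.

**Lemma 4.** *Every $x^0\in\mathcal R\cap\Omega$ is the center of a cube $B_0\subset\Omega$ such that $\|1_{B_0}f\|_\pi\le C\|\Gamma f\|_\pi$ for all $f\in L^2(\pi)$, with $C$ depending on $x^0$.*

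**Proof.** Take a path of finite length in $\mathcal M^\circ$ from $x^0$ to $\mathcal X_e$, stopped at the first zero of $\Phi$. Given $x^i$ on the path, put $h_i=h(x^i)$ and let $x^{i+1}$ lie a length $h_i/4$ further along. This is always possible, because the remaining length is at least $\Phi(x^i)/\ell>h_i$. We obtain an infinite sequence with $\sum_ih_i<\infty$.

Let $B_i=B(x^i,h_i/4)$. Since $h_{i+1}\le2h_i$, both $B_i$ and $B_{i+1}$ lie in $B(x^i,h_i)$. Along the path, $m$ is bounded below and $\Phi$ is bounded above. So $W$ and $r$ are comparable to $h_i$ on $B_i$, uniformly in $i$. It follows that $\pi(B_i)\ge h_i^{-N}/C$. As $N\ge2$, the numbers $b_i=\pi(B_i)^{-1/2}$ are summable.

Let $f_i$ be the $\pi$-average of $f$ over $B_i$. Averaging (5) and using the Cauchy–Schwarz inequality gives

$$|f_i-f_{i+1}|\le(b_i+b_{i+1})\|\Gamma f\|_\pi,\qquad |f_i|\le b_i\|f\|_\pi\to0.$$

Hence $|f_0|\le2\|\Gamma f\|_\pi\sum_ib_i$. Finally, (5) gives $|f-f_0|\le\Gamma f+b_0\|\Gamma f\|_\pi$ on $B_0$, and $\pi(B_0)$ is finite. □

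We will use the following change of variables twice. Let $Z:A\to\Omega$ be injective and locally Lipschitz, with $p(Zx)|\det DZ(x)|\ge e^{2c}p(x)$ almost everywhere on $A$. Then

$$\|1_A\,(f\circ Z)\|_\pi\le e^{-c}\|1_{Z(A)}f\|_\pi. \tag{6}$$

The same holds for any other density in place of $p$.

**Lemma 5.** *Assume (R1). There is $\epsilon\in(0,1)$ such that $\mathcal U=\{x\in\Omega:W<\epsilon\}$ satisfies*

$$\lambda\|1_{\mathcal U}f\|_\pi^2\le\mathcal D(f)\quad\text{for all }f\in L^2(\pi),\qquad \lambda=\frac{c_0\kappa\sigma^2}{N^2\ell^3},$$

*where $c_0>0$ is an absolute constant.*

**Proof.** On $\mathcal U$ we have $\Phi<\epsilon$. By compactness, $\mathcal U$ lies in any given neighborhood of $\mathcal X_e$ once $\epsilon$ is small. Near $\mathcal X_e$, the Gauss–Newton field $v=-J^+z$ is smooth, and

$$\operatorname{div}v=-\operatorname{tr}(J^+J)+O(\Phi)=-(N-2)+O(\Phi).$$

Choose $\epsilon<1$ with $\epsilon\le\sigma/(6N\kappa)$, so small that $\|v\|\le2\Phi/\sigma$ and $\operatorname{div}v\ge1-N$ on $\mathcal U$.

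Along the flow $\varphi_t$ of $v$ we have $\dot z=-z$. Therefore $\dot\Phi=-\Phi$, and $|\dot m|/m\le2\kappa W/\sigma\le1/(3N)$ almost everywhere. Thus $W$ decreases, while $m$ and $\Phi$ stay positive on bounded time intervals. The flow exists for all $t\ge0$ and maps $\mathcal U$ injectively into itself.

On $\mathcal U$ we have $p=(2\kappa)^{-N}m^{3N}\Phi^{-2N}$. Liouville's formula gives

$$\frac{d}{dt}\ln\big(p(\varphi_tx)\det D\varphi_t(x)\big)\ge-1+2N+(1-N)=N.$$

Take $t=\delta^2\sigma/(4\ell)$. Then $\varphi_tx\in B(x,h(x))$. Apply (5) to $x$ and $\varphi_tx$, and apply (6) to both $f$ and $\Gamma f$:

$$\|1_{\mathcal U}f\|_\pi\le e^{-Nt/2}\|1_{\mathcal U}f\|_\pi+2\|\Gamma f\|_\pi .$$

Since $Nt\le1$, we have $1-e^{-Nt/2}\ge Nt/4$. The claim follows with $\lambda=a(Nt)^2/128$. □

**Lemma 6.** *Assume (R1) and (R2). There is $\lambda'>0$ such that $\lambda'\|f\|_\pi^2\le\mathcal D(f)$ for every $f\in L^2(\pi)$ that vanishes outside $\mathcal R$.*

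**Proof.** Patch the directions given by (R2) with a partition of unity. By compactness, we obtain a smooth vector field $u$ with $\|u\|\le1$, and constants $c_1\in(0,1]$ and $\mu>0$, with the following property: at any point of $\mathcal M$, every slack of value at most $2\mu$ has derivative at least $c_1$ along $u$. Decrease $\mu$ until $|\operatorname{div}u|\le Nc_1/(8\mu)$ on $\mathcal M$.

Let $H=\{x\in\mathcal R:W\ge\epsilon,\ m<\mu\}$. The rest of $\mathcal R\cap\Omega$ is covered by $\mathcal U$ and the compact set $\{x\in\mathcal R:W\ge\epsilon,\ m\ge\mu\}$. Lemma 5 and finitely many applications of Lemma 4 give

$$\|1_{\Omega\setminus H}f\|_\pi\le C\|\Gamma f\|_\pi. \tag{7}$$

To treat $H$, put $A=6\ell/c_1$ and let $\tilde\pi$ have density

$$\tilde p=(2\kappa)^{-N}m^{4N}(\Phi+Am)^{-3N}=(2\kappa)^{-N}m^N(W+A)^{-3N}.$$

Then $\tilde p\le p$ on $\Omega$, and $p\le C\tilde p$ on $H$. Along the flow $\psi_t$ of $u$, as long as $m\le2\mu$, we have almost everywhere

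$$\frac{d}{dt}\ln\tilde p\ge\frac{4N\dot m}{m}-\frac{3N(\ell+A\dot m)}{Am}\ge\frac{Nc_1}{2m}.$$

Let $\vartheta=\delta^2\epsilon/(2\ell)$, and define $Zx=\psi_{\vartheta m(x)}(x)$ on $H$. Then $Zx\in B(x,h(x))$, and $m\le2m(x)$ on the way from $x$ to $Zx$.

The map $Z$ is injective. Indeed, suppose $Zx=Zx'$ and $m(x)\ge m(x')$. Then $x'=\psi_{\vartheta(m(x)-m(x'))}(x)$. Since $m$ increases along this arc, $m(x')=m(x)$, and so $x'=x$.

The map $Z$ is also locally Lipschitz. Almost everywhere, with $t=\vartheta m(x)$,

$$\det DZ=\big(1+\vartheta\,\nabla m\cdot u\big)\det D\psi_t\ge\det D\psi_t .$$

Combining these bounds,

$$\ln\frac{\tilde p(Zx)\det DZ(x)}{\tilde p(x)}\ge\vartheta m(x)\Big(\frac{Nc_1}{4m(x)}-\frac{Nc_1}{8\mu}\Big)\ge\frac{Nc_1\vartheta}{8}=:2c_2 .$$

Now (5) and (6) yield

$$\|1_Hf\|_{\tilde\pi}\le2\|\Gamma f\|_\pi+e^{-c_2}\big(\|1_Hf\|_{\tilde\pi}+\|1_{\Omega\setminus H}f\|_\pi\big).$$

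Together with (7), this gives $\|f\|_\pi\le C\|\Gamma f\|_\pi$. □

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and apply the controller (1)–(2).*

*(a) If $x(0)\in\mathcal M^\circ$, then every realization satisfies $x(t)\in\mathcal M^\circ$ and $\|\dot x(t)\|\le\gamma/(4\tau)$ for all $t\ge0$.*

*(b) For every $x(0)\in\mathcal R$, with probability one, $x(t)$ approaches $\mathcal X_e$ and $\dot x(t)\to0$.*

*(c) Assume (R1). For every $x(0)\in\mathcal R$, with probability one, $x(t)$ converges to a strictly secure point $x_\infty\in\mathcal X_e$, and*

$$\limsup_{t\to\infty}\frac1t\ln\big(\|x(t)-x_\infty\|+\|\dot x(t)\|\big)\le-\frac{c_0\,\kappa\sigma^2}{8\tau N^3\ell^3}.$$

*(d) Assume (R1) and (R2). There are constants $C,\alpha,\nu>0$ such that, for all $x(0)\in\mathcal R$ and $t\ge0$,*

$$\mathbb E\,\|x(t)-x_\infty\|\le C\,\frac{\Phi(x(0))^{\nu}}{m(x(0))}\,e^{-\alpha t}.$$

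**Proof.** Part (a) follows from (3). If $x(0)\in\mathcal X_e$, the state never moves. So let $x(0)\in\mathcal R\cap\Omega$.

In (b) and (c), it suffices to treat almost every initial state. Indeed, by Lemma 3, some trial is accepted almost surely. The first accepted state has a density on $\mathcal R\cap\Omega$, and the strong Markov property applies.

*(b)* Take $B_0$ from Lemma 4, and let $g=1_{B_0}$ and $G=\sum_{k\ge0}\mathcal K^k$. For $0<\beta<1$, put $f=\sum_k\beta^k\mathcal K^kg\in L^2(\pi)$. Then

$$\langle g,f\rangle=(1-\beta)\|f\|_\pi^2+\beta\,\mathcal D(f).$$

Lemma 4 gives $\langle g,f\rangle^2\le C\mathcal D(f)$, so $\langle g,f\rangle\le C/\beta$. Letting $\beta\uparrow1$ shows that $Gg$ is finite almost everywhere on $B_0$.

Let $A_M=\{x\in B_0:Gg(x)\le M\}$. Stopping the chain at its first visit to $A_M$ shows that $G1_{A_M}\le M$ everywhere. By reversibility and (4),

$$\int_{A_M}G1_{\{W\ge w\}}\,d\pi=\int_{\{W\ge w\}}G1_{A_M}\,d\pi\le M\,\pi\{W\ge w\}<\infty .$$

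So, from almost every point of $A_M$, the chain visits $\{W\ge w\}$ only finitely often. Let $M\to\infty$ and $w\to0$ along sequences, and cover $\mathcal R\cap\Omega$ by countably many cubes. We obtain $W(X_k)\to0$, and hence $\Phi(X_k)\to0$. Compactness of $\mathcal M$ and (3) give (b).

*(c)* The operator $\mathcal K_{\mathcal U}=1_{\mathcal U}\mathcal K1_{\mathcal U}$ is self-adjoint and preserves positivity. By Lemma 5,

$$|\langle f,\mathcal K_{\mathcal U}f\rangle|\le\langle|f|,\mathcal K_{\mathcal U}|f|\rangle\le(1-\lambda)\|f\|_\pi^2,$$

so its norm is at most $e^{-\lambda}$. Start the chain from a probability density $g\in L^2(\pi)$ that is positive on $\mathcal R\cap\Omega$ and zero elsewhere. For $k>i$, (4) gives

$$\mathbb P\big(X_i,\dots,X_k\in\mathcal U,\ W(X_k)\ge w\big)=\langle\mathcal K^ig,\mathcal K_{\mathcal U}^{k-i}1_{\{W\ge w\}}\rangle\le C\|g\|_\pi e^{-\lambda(k-i)}w^{-N}.$$

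With $w=e^{-\lambda k/(2N)}$, this is summable in $k$ for each $i$. By the proof of (b), the chain eventually stays in $\mathcal U$. The Borel–Cantelli lemma therefore gives, almost surely,

$$\Phi(X_k)\le W(X_k)<e^{-\lambda k/(2N)}\quad\text{for all large }k.$$

Summing (3) gives convergence at the stated rate. The limit is strictly secure, because $m(X_{k+1})\ge m(X_k)\big(1-\frac12\min\{W(X_k),1\}\big)$ and $\sum_kW(X_k)<\infty$.

*(d)* By Lemma 6 and the argument in (c), $\mathcal K$ has norm at most $e^{-\lambda'}$ on functions supported in $\mathcal R$.

The good moves from $x$ have a subprobability density $g_x$ with respect to $\pi$. By the formula for $q_s$ and the first paragraph of the proof of Lemma 3, $g_x\le C/(r(x)^Np(x))$. Since $\Phi$ is bounded,

$$\|g_x\|_\pi^2\le CW(x)^{3N}r(x)^{-2N}\le C\,m(x)^{-6N}.$$

Write $m_0=m(X_0)$. By (3), $m(X_i)\ge2^{-i}m_0$. Either none of the first $n$ cycles is good, or we can apply the operator bound after a good one. A union bound gives, for $n\le k$,

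$$\mathbb P(W(X_k)\ge w)\le(1-a)^n+C\,n\,8^{Nn}m_0^{-3N}e^{-\lambda'(k-n)}w^{-N}.$$

Take $n=\lfloor c_3k\rfloor$ and $w=e^{-c_3k}$ with $c_3>0$ small. Since $\Phi\le W$ and $\Phi$ is bounded, this gives the first of the bounds

$$\mathbb E\Phi(X_k)\le Cm_0^{-3N}e^{-c_4k},\qquad \mathbb E\Phi(X_k)\le(1+\ell)^k\Phi(X_0),\qquad \mathbb E\Phi(X_k)\le C,$$

with $c_4>0$. The second holds because $\Phi$ is $\ell$-Lipschitz and $r\le\Phi$. Take their geometric mean with weights $1/(3N)$, $\nu$ and $1-\nu-1/(3N)$. For small $\nu>0$, we obtain $\mathbb E\Phi(X_k)\le C\Phi(X_0)^\nu m_0^{-1}e^{-c_5k}$ with $c_5>0$. Summing (3) proves (d). □

**Remark 1.** Under (R1), Proposition 1 and part (c) give an exact characterization. Some controller reaches power sharing from $x(0)$ with a margin bounded away from zero if and only if (1)–(2) does so almost surely and exponentially. We make no claim when every path to $\mathcal X_e$ touches a limit.

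**Remark 2.** The constant $c_0$ is very small and has not been optimized. The constants in (d) depend on the network, and we do not bound them polynomially in its size. The theorem determines where convergence occurs. It does not claim that the controller is faster than a well-tuned linear law.

### 3.4 Verification of the Regularity Conditions

The law of [1] is $\dot x_I=K\bar LS$, where $K$ is a constant gain and $\bar L=L\otimes I_2$ for the communication Laplacian $L$. Put

$$\hat A=T^\top\frac{\partial S}{\partial x_I}K\bar LT,\qquad \Delta=-T^\top\frac{\partial S}{\partial x_L}F_L^{-1}F_IK\bar LT.$$

Theorem 1 of [1] requires $U\succ0$ and $\epsilon_1,\epsilon_2>0$ such that, at every secure state,

$$\begin{bmatrix}\hat A^\top U+U\hat A+\epsilon_1\zeta I+\epsilon_2U&U\\U&-\epsilon_1I\end{bmatrix}\preceq0. \tag{8}$$

Here $\zeta$ bounds the load term. We take this bound in the form $\Delta^\top\Delta\preceq\zeta I$, as it enters the S-procedure in [1].

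**Proposition 2.** *Let Assumption 1 hold.*

*(a) If (8) holds for some $K$, then $J$ has full row rank on all of $\mathcal M$. In particular, (R1) holds.*

*(b) Suppose that at every $x\in\mathcal M$ some inverter has $P_i\ne0$ and some inverter has $Q_i\ne0$. Then (R1) holds for almost all nominal powers.*

*(c) Condition (R2) holds if the slacks are affine in $x_I$ and $\mathcal M^\circ\ne\emptyset$. In general, it holds after all slacks are reduced by $\mu$, for almost every $\mu>0$.*

**Proof.** (a) Evaluating (8) on the vector $(v,\Delta v)$ gives $2v^\top U(\hat A+\Delta)v\le-\epsilon_2v^\top Uv$. Hence the square matrix $\hat A+\Delta=JK\bar LT$ is invertible, and $J$ is onto.

(b) At a point of $\mathcal X_e$, the hypothesis forces $P_1Q_1\ne0$. On the open subset of $\widetilde{\mathcal M}$ where $P_1Q_1\neq0$, define $\Psi=(P_i/P_1,\,Q_i/Q_1)_{i=2}^{n_I}$. Let $\Psi^*$ be the corresponding ratios of nominal powers. Then $(S_i-S_1)_{i\ge2}$ equals $\Psi-\Psi^*$ multiplied by a smooth invertible diagonal matrix. So (R1) holds whenever $\Psi^*$ is a regular value of $\Psi$. Sard's theorem gives the claim.

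(c) In the affine case, move toward a strictly secure state. In general, suppose (R2) fails at $x$ for the reduced slacks, and let $g_1,\dots,g_n$ be the original slacks that equal $\mu$ at $x$. By Gordan's theorem, some convex combination $\sum\omega_i\nabla g_i(x)$ vanishes. Then $(x,\omega)$ is a critical point of $\sum\omega_ig_i(x)$ on $\widetilde{\mathcal M}\times\{\sum\omega_i=1\}$, with critical value $\mu$. There are finitely many sets of slacks, so Sard's theorem applies again. □

## 4 Flexible Operation

### 4.1 Plug-and-Play Operation and Link Failures

The communication network enters only through Assumption 2. Links may be directed, delayed or switching, provided that all data can be relayed within one phase.

The controller does not depend on $n_I$, because the maximum of the $\eta_i$ produces the exponent $3N$ automatically. Suppose that loads change or inverters join or leave, and that Assumptions 1 and 2 still hold with the same $\kappa$ and $\tau$. If the state is strictly secure when the next cycle starts, Theorem 1 applies to the new configuration from then on, without retuning. The jump caused by the event itself is not controlled.

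### 4.2 Loss of Margin Measurements

Suppose that only the $S_i$ are measured, as in the law of [1]. Use the radius $r=\Phi/(2\kappa)$, and replace (2) by the test $\Phi(y)\le(1-\chi)\Phi(x)$.

**Proposition 3.** *Let Assumption 1 and (R1) hold, together with Assumption 2 without the slack reports. Take $\epsilon$ from the proof of Lemma 5, and let $0<\chi\le\min\{\epsilon/2,\ 1/4,\ \sigma/(16\kappa)\}$. There is $q>0$ with the following property. If $x(0)\in\mathcal M^\circ$ and $\Phi(x(0))<2\chi\,m(x(0))$, then every realization stays in $\mathcal M^\circ$, and*

$$\mathbb E\Phi(X_k)\le(1-q\chi)^k\,\Phi(X_0).$$

**Proof.** If $W(x)<2\chi$, Lemma 1 shows that the margin stays above $(1-\chi)m(x)$ during a trial. An accepted trial therefore has $W(y)\le W(x)$. This proves security.

For $\Phi(x)>0$, the flow of Lemma 5 gives $\varphi_{2\chi}x=x\oplus d^*$ with $\|d^*\|\le4\chi\Phi(x)/\sigma\le r/2$. The error there is $e^{-2\chi}\Phi(x)\le(1-\frac32\chi)\Phi(x)$. So every displacement within $\chi\kappa r/\ell\le r/4$ of $d^*$ is accepted. The density of $s\xi$ is bounded below on $[-\frac34,\frac34]^N$. Each trial is thus accepted with probability at least some $q>0$ that does not depend on $x$. □

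Each cycle moves the state by at most $\Phi(X_k)/2$, so the state converges exponentially in mean to a point of $\mathcal X_e$. The local conclusion of [1] thus holds, in mean, for this variant with (8) replaced by (R1). Choosing $\chi$ does require bounds on the model.

## 5 Examples

The following analytical examples separate Theorem 1 from [1]. In both, all inverters have the same nominal powers and the voltage limits are $[0.94,1.06]$. The angle limit $\gamma$ and the admittance $y_0\ne0$ are arbitrary.

### 5.1 A Four-Bus Microgrid

Inverters 1 and 2 are joined by a line of admittance $y_0$. Load buses 3 and 4 are each joined to bus 2 by a line of admittance $5.25y_0$. The load at bus $i$ has admittance $5.25y_0t_i/(1-t_i)$, where $t_3+t_4=0.04$. Then $V_i=(1-t_i)V_2$, Assumption 1 holds with $\kappa=1$, and bus 2 sees the load admittance $0.21y_0$. We find

$$(P_1-P_2)-\mathrm j(Q_1-Q_2)=y_0\big(E_1^2-1.21E_2^2+2\mathrm jE_1E_2\sin(\theta_1-\theta_2)\big).$$

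Power is shared exactly when $\theta_1=\theta_2$ and $E_1=1.1E_2$.

Take $t_3=t_4=0.02$. In the coordinates $(E_1,E_2,\theta_1-\theta_2)$, the set $\mathcal M$ is the box

$$[0.94,1.06]\times[0.94/0.98,\,1.06]\times[-\gamma,\gamma].$$

The set $\mathcal X_e$ is a segment through its interior. The ends of the segment lie in the relative interiors of the faces $E_1=1.06$ and $E_2=0.94/0.98$. Conditions (R1) and (R2) hold, so all parts of Theorem 1 apply to every strictly secure state.

*No constant gain achieves this.* The matrix $K\bar L$ has rank at most two. Hence the law $\dot x_I=K\bar LS$ conserves a nonzero linear function of the three coordinates. If all interior states approached $\mathcal X_e$, this function would attain its maximum and minimum over the box on the segment, and therefore at its two ends. It would then be a multiple of both $E_1$ and $E_2$, which is impossible.

*Terminal measurements do not suffice.* Compare the case above with $(t_3,t_4)=(0.04,0)$. The matrix $Y$ and all inverter terminal quantities are the same, and $V_1=V_2=1$ is strictly secure in both cases. Approaching $\mathcal X_e$ in the first case forces $E_2<0.97$ eventually. In the second case this gives $E_3<0.94$. No controller that sees only terminal quantities, and does not know the loads, can therefore be secure in the second case and converge in the first.

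### 5.2 A Ring on Which the Matrix Inequality Is Infeasible

Take a ring of 40 inverters with no load buses. Let $Y=y_0(\Lambda+gI)$, where $\Lambda$ is the Laplacian of the ring and $g=10^{-3}$ represents local impedance loads. Put

$$\varsigma_i=\frac{P_i-\mathrm jQ_i}{y_0}=(2+g)E_i^2-E_i\sum_{k=i\pm1}E_ke^{\mathrm j(\theta_k-\theta_i)}.$$

Power is shared exactly when all $\varsigma_i$ are equal. Their sum is real, so in that case $E_iE_{i+1}\sin(\theta_{i+1}-\theta_i)$ does not depend on $i$. The angle differences then have a common sign and sum to zero, so they vanish. The buses of largest and smallest voltage give $gE_{\max}^2\le\varsigma_i\le gE_{\min}^2$. Thus $\mathcal X_e$ consists of the flat profiles.

At a flat profile of magnitude $E$,

$$d\varsigma=E(\Lambda+2gI)\,dE+\mathrm jE^2\Lambda\,d\theta,$$

which is onto modulo constant vectors. Hence (R1) holds, and (R2) follows from Proposition 2(c). All parts of Theorem 1 apply with $\mathcal R=\mathcal M^\circ$.

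Now take equal angles, and let the magnitudes alternate between $0.94$ and $0.94\rho$ with $1\le\rho\le1.125$. These states are secure. At such a state, $d\operatorname{Re}\varsigma=\operatorname{diag}(E_i)\,M\,dE$. The symmetric matrix $M$ has entries $-1$ between neighbors and $M_{ii}=2(2+g-E_{i+1}/E_i)$.

The product $(2+g-\rho)(2+g-1/\rho)$ exceeds 1 at $\rho=1$ and is below $0.9743$ at $\rho=1.125$. For some $\rho$ in between, it equals $\cos^2(\pi/20)=0.9755\ldots$. For this $\rho$, the equations $M_{ii}b_i=2\cos(\pi/20)\,b_{i+1}$ have a nonzero solution of period two. Then $\omega_i=b_i\cos(\pi i/20)$ satisfies $M\omega=0$.

The cosines sum to zero over the even indices and over the odd indices, so $\sum_i\omega_i/E_i=0$. With these weights frozen, $\sum_i(\omega_i/E_i)\operatorname{Re}\varsigma_i$ is a nonzero linear function of $z$ whose differential vanishes at this state. So $J$ loses rank there. By Proposition 2(a), no gain satisfies (8), whatever the angle limit and the communication graph. Condition (R1) is therefore strictly weaker than (8).

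## 6 Conclusion

Under Assumptions 1 and 2, a single randomized controller keeps a lossy microgrid secure from every strictly secure state. It achieves power sharing and frequency regulation almost surely whenever a strictly secure path to a sharing state exists. No matrix inequality is needed. Convergence is almost surely exponential under (R1), and exponential in mean under (R1) and (R2). Measurement noise, line dynamics, and transient bounds that scale well with the network remain open.

## Appendix: Proof of Lemma 1

Along the ramp, $\dot x_I=d$ and $\dot x_L=-F_L^{-1}F_Id$ for $t\in[0,1]$. While the solution lies in $\mathcal M$, Assumption 1 gives $\|\dot x\|\le\kappa\|d\|$. The margin therefore stays at least $m(x)-\kappa\|d\|>0$. The solution remains in a compact subset of $\mathcal M^\circ$, exists on $[0,1]$, and depends smoothly on $d$.

The map $d\mapsto x\oplus d$ is thus a smooth local inverse of the projection to $x_I$. It is injective because $\|d\|<1<\pi$, so it is a chart. The projection is a local diffeomorphism. Hence two continuous paths in $\widetilde{\mathcal M}$ coincide if they have the same initial point and the same inverter part. Applying this to $t\mapsto x\oplus(d'+t(d-d'))$ and $t\mapsto(x\oplus d')\oplus t(d-d')$ proves the last claim. □
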